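\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Smooth Simulation Mechanisms for Non-Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a parametric family of positive densities on a cube, regular near the boundary, we show that a simulation mechanism with uniformly smooth paths in the parameter exists if and only if the singularities of the density travel at bounded speed as the parameter varies. For $b$ parameters and paths of H\"older order $s\leq\infty$, the equivalence holds when the densities have more than $\min\{s-1,\,b(1-1/s),\,b/2\}$ derivatives in the sample variable, counted through their Fourier transforms, and it fails below this value.
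\end{abstract}

\section{Introduction}

Let $\{p(\theta):\theta\in\Theta\}$, $\Theta\subseteq\R^b$, be a family of probability densities. A \textit{simulation mechanism} for it consists of a random seed $V$, whose law does not involve $\theta$, and a function $\rho$ such that $\rho(V,\theta)$ has density $p(\theta)$ for every $\theta$. Indirect inference and related methods draw $k$ seeds once and reuse them at all parameter values. Their theory therefore depends on the regularity of the \textit{paths} $\theta\mapsto\rho(v,\theta)$.

The spline-based estimator of Nickl and P\"otscher (2010) is a case in point. With $n$ observations and H\"older continuous paths, they prove asymptotic efficiency when $k/n^2\to\infty$. For sufficiently regular models they reduce this to $k/n\to\infty$, provided the paths have bounded and H\"older continuous derivatives up to order two, uniformly in the seed. This is their Assumption R(ii). Differentiable paths are also the basis of pathwise gradient estimation, see Mohamed, Rosca, Figurnov and Mnih (2020).

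Such an assumption concerns the mechanism, and a model has many mechanisms. We ask \textit{which models possess a smooth one}. Gach and P\"otscher (2011, Section 3) point out that the relation between assumptions on $p$ and on $\rho$ is intricate, and keep the two separate. Indeed, two natural guesses at the answer are wrong.

The first guess is that the quantile transformation is the smoothest mechanism. Consider $p(\theta,x)=\frac12+\frac12g(x-\theta)$ on $[0,1]$, where $g$ is a continuous density supported in the interior and $\theta$ is small. Tossing a coin to select the component gives affine paths. A quantile path, in contrast, has velocity $g/(1+g)$ evaluated at $x-\theta$, which is as rough as $g$.

The second guess is that it suffices for $\theta\mapsto\int f\,p(\theta)$ to be smooth for every smooth $f$. This is necessary, but no finite amount of joint differentiability of $p$ makes it sufficient (Remark \ref{speeds}).

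The right criterion comes from regarding $\theta$ as time. The plane wave $e^{i(\omega\cdot\theta+\xi\cdot x)}$ then has speed $|\omega|/|\xi|$.

\textit{We prove that a smooth mechanism exists if and only if $p(\theta,x)$ is, up to a regular remainder, a superposition of plane waves of bounded speed, and we determine the critical amount of regularity in $x$ needed for this equivalence.} For infinitely differentiable paths the criterion says that the wave front set of $p$ contains no direction $(\omega,0)$, and the critical regularity is $b/2$, whatever the dimension of the sample space. For Assumption R(ii) the critical H\"older exponent is $1/2$ if $b=1$ and $1$ if $b\geq2$. [These are existence results: the mechanisms are built from $p$, and computational cost is not considered.]

The proof has three parts.

\begin{enumerate}
\item Paths of bounded velocity can produce fast waves only through the remainder terms of their Taylor expansions. This gives necessity.

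\item For sufficiency we use a mixture over frequencies and velocities. Paths of H\"older order $s$ can carry a wave of frequency $N$ if they match its velocity to within $N^{-1+1/s}$. Hence about $N^{b(1-1/s)}$ velocities are needed at that frequency, and each uses up an amount of probability proportional to the amplitude it carries. The construction succeeds when these amounts are summable.

\item For sharpness we use waves of bounded speed but large acceleration. No admissible path can follow such a wave for long, and an oscillatory integral estimate shows that the available probability is insufficient.
\end{enumerate}

The closest earlier work concerns the representation of Markov kernels by random maps. Blumenthal and Corson (1970) obtained continuous paths, and Quas (1991) obtained smooth paths for jointly smooth densities. Jost, Kell and Rodrigues (2015) approached the problem through optimal transport. Jost, Matveev, Portegies and Rodrigues (2019) proved that paths bounded in $C^k$ exist when the density is jointly $C^k$ and decays suitably at the boundary. They also formulated two obstructions, and gave non-representable families whose densities vanish at the boundary. They work on manifolds and allow such vanishing, which we do not. On the other hand, their theorem requires as many derivatives of the density as it delivers for the paths, whereas a fixed finite number suffices here for all orders, and our condition is also necessary.

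For $b=1$, lifts of curves of measures to paths with integrable velocity are provided by the superposition principle (Ambrosio, Gigli and Savar\'e (2005), Chapter 8); for lifts with square-integrable acceleration see Fornasier, Klemenc and Scagliotti (2026). Forr\'e (2026) takes representability as the definition of a smooth family. We are not aware of a previous use of wave front sets in this problem, nor of the threshold.

Several of our tools are classical. Wave front sets and almost analytic extensions are treated in H\"ormander (1983). Splitting a dyadic frequency block by direction is familiar from Seeger, Sogge and Stein (1991), and reading an absolutely convergent Fourier expansion as a mixture is familiar from Barron (1993).

Section 2 fixes notation and Section 3 states the results. Section 4 constructs the elementary mechanisms that enter our mixtures. The theorems are proved in Section 5, using two estimates for oscillatory integrals from Section 6. An appendix collects facts on H\"older spaces and spectra.

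\section{Preliminaries and Notation}

The Euclidean norm is $|\cdot|$, and $e_j$ is the $j$-th unit vector. For $0<t<\infty$ write $t=m+t'$ with an integer $m\geq0$ and $0<t'\leq1$. For a convex set $U$, the space $\C^t(U)$ consists of the functions with bounded derivatives up to order $m$ whose derivatives of order $m$ are H\"older continuous with exponent $t'$. Its norm is $\|\cdot\|_{\C^t}$. We put $\C^\infty=\bigcap_t\C^t$, and call a set bounded in $\C^\infty$ if it is bounded in every $\C^t$. Smooth functions with compact support form the space $C_c^\infty$. Throughout, $s\in(1,\infty]$ \textit{is not an integer}, and $1/\infty=0$.

The variables dual to $(\theta,x)\in\R^b\times\R^d$ are $(\omega,\xi)$, and $\hat f(\omega,\xi)=\int e^{-i(\omega\cdot\theta+\xi\cdot x)}f$. The same symbol is used for functions of $\theta$ or $x$ alone. The \textit{spectrum} of a bounded function is the support of its distributional Fourier transform. The waves of speed at most $L$ correspond to the cone
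\[
\Gamma_L=\{(\omega,\xi):|\omega|\leq L|\xi|\}.
\]

Fix a smooth nonincreasing function $\varphi$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set $\psi(\cdot)=\varphi(|\cdot|)-\varphi(2|\cdot|)$. Let $S_R^\theta$ and $S_R^x$ be the Fourier multipliers with symbols $\varphi(|\omega|/R)$ and $\varphi(|\xi|/R)$. They are bounded in the supremum norm, uniformly in $R$. In either variable put $\Delta_1=S_1$ and $\Delta_N=S_N-S_{N/2}$ for $N=2,4,8,\dots$. For $N\geq2$ the symbol of $\Delta_N$ is $\psi(\cdot/N)$, which is supported in $N/2\leq|\cdot|\leq2N$. Sums over $N$ run over powers of two.

The constant $C$ may change from line to line, but never depends on a frequency or on the seed. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-m})$ for every $m$.

\section{Main Results}

Let the $p(\theta)=p(\theta,\cdot)$ be densities on $[0,1]^d$, and let $\theta_0$ be an interior point of $\Theta$. As in Assumption R(ii), all statements are local: $B\subseteq\Theta$ is an open ball with center $\theta_0$, which may be shrunk when necessary.

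\begin{definition}
The model is \emph{$s$-simulable at $\theta_0$} if, for some $B$, there are a random element $V$ of a measurable space $\mathcal V$ and a map $\rho:\mathcal V\times B\to[0,1]^d$, measurable in its first argument, such that $\rho(V,\theta)$ has density $p(\theta)$ for all $\theta\in B$ and $\{\rho(v,\cdot):v\in\mathcal V\}$ is bounded in $\C^s(B)$.
\end{definition}

Thus Assumption R(ii) can be met exactly when the model is $s$-simulable at $\theta_0$ for some $s>2$. Our criterion is the following.

\bigskip

\textbf{Condition W($s$):} There are a ball $B$, a number $L<\infty$, functions $G_0,\dots,G_d\in\C^s(\R^{b+d})$, and a bounded measurable function $H$ on $\R^{b+d}$ with spectrum in $\Gamma_L$, such that
\begin{equation}
p=G_0+\sum_{j=1}^d\partial_{x_j}G_j+H\qquad\text{almost everywhere on }B\times(0,1)^d.\label{W}
\end{equation}

\bigskip

No smoothness is asked of $H$. In the example of the introduction one can take $H=\frac12g(x-\theta)$, whose spectrum lies on the line $\omega=-\xi$. We shall use the following assumptions on the model.

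\bigskip

\textbf{Assumption D: (i)} The function $p$ is continuous, bounded, and bounded away from zero on $B\times[0,1]^d$.

\textbf{(ii)} There is a $\zeta\in C_c^\infty((0,1)^d)$ such that $(1-\zeta)p\in\C^s(B\times[0,1]^d)$.

\bigskip

Part (ii) keeps the singularities away from the boundary, which paths cannot cross. Regularity in the interior is measured in the variable $x$ only, in one of two ways. Here $a>0$, and $\zeta$ is the function from Assumption D.

\bigskip

\textbf{Assumption H($a$):} $\sup_{\theta\in B}\|\zeta p(\theta)\|_{\C^a}<\infty$.

\textbf{Assumption F($a$):} $\int_{\R^d}(1+|\xi|)^a\sup_{\theta\in B}|\widehat{\zeta p(\theta)}(\xi)|\,d\xi<\infty$.

\bigskip

By Fourier inversion, F($a$) implies H($a$). Define
\[
a^*(b,s)=\min\left\{s-1,\ b\left(1-\frac1s\right),\ \frac b2\right\}.
\]

\begin{theorem}\label{main}
Let $b,d\geq1$.

a. Suppose Assumption D(i) holds. If the model is $s$-simulable at $\theta_0$, then Condition W($s$) holds.

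b. Suppose Assumption D and one of the following two conditions hold:

\qquad 1. Assumption H($a$) for some $a>\min\{s-1,\,b(1-1/s)\}$.

\qquad 2. Assumption F($a$) for some $a>a^*(b,s)$.

\noindent Then the model is $s$-simulable at $\theta_0$ if and only if Condition W($s$) holds.

c. For every $0<a<a^*(b,s)$ there is a model with $\Theta=\R^b$ that satisfies Assumptions D, F($a$), H($a$) and Condition W($\infty$) at every point, but is $s$-simulable at no point. Its densities take values in $[1/2,3/2]$ and equal $1$ near the boundary of the cube.
\end{theorem}

Thus $a^*(b,s)$ is the critical exponent in the scale F for all $b$, $d$ and $s$. It is also the critical exponent in the H\"older scale whenever $s\leq\max\{2,1+b/2\}$, since the bounds in Parts b1 and b2 then coincide. Letting $s$ approach $2$ from above in Part b1, and from below in Part c, gives the following.

\begin{corollary}
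Let $d=1$. Suppose Assumption D holds for some $s>2$, and H($a$) holds for some $a>\min\{1,b/2\}$. Then the model has a mechanism near $\theta_0$ satisfying Assumption R(ii) of Nickl and P\"otscher (2010) if and only if W($s$) holds for some $s>2$. For every $0<a<\min\{1,b/2\}$ this statement is false.
\end{corollary}

\begin{remark}
(i) Under Assumption D with $s=\infty$, Condition W($\infty$) says that the wave front set of $p$ over $\{\theta_0\}\times(0,1)^d$ contains no direction $(\omega,0)$. This is the usual condition for restricting a distribution to the slice $\theta=\theta_0$; see H\"ormander (1983), Sections 8.1 and 8.2. The proofs use only (\ref{W}).

(ii) Part b also holds if $\{\zeta p(\theta):\theta\in B\}$ is bounded in the Besov space $B^\tau_{2\infty}(\R^d)$ for some $\tau>(b+d)/2$; see Step 2 of its proof. For $s>\max\{2,1+b/2\}$ the critical \emph{H\"older} exponent therefore lies between $b/2$ and $\min\{s-1,b(1-1/s),(b+d)/2\}$. We do not determine it in that range, and the theorem makes no claim at $a=a^*$.

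(iii) Uniformity in the seed is essential. Without it, every model satisfying D(i) has infinitely differentiable paths near $\theta_0$. To see this, choose jointly smooth families of densities $p_m$ with $|p_m-p|\leq2^{-m-3}\inf p$. The increments of the sequence $(1-2^{-m})p_m$, $m\geq0$, are positive, have masses independent of $\theta$, and sum to $p$. Lemma \ref{regular} below applies to each of them.
\end{remark}

\begin{remark}\label{speeds}
Let $b=d=1$, $\alpha>1/2$ and $N_n=2\pi2^n$, and let $\sigma\in C_c^\infty((0,1))$ have integral one. For real numbers $c_n$ and small $\varepsilon>0$ put
\[
p(\theta,x)=1+\varepsilon\sum_{n\geq1}N_n^{-\alpha-1}\,\partial_x\big[\sigma(x)\sin(N_n(x-c_n\theta))\big].
\]
This model is $\infty$-simulable if and only if the speeds $c_n$ are bounded. If they are, replacing $\sigma$ by $S^x_{N_n/4}\sigma$ in the $n$-th term exhibits (\ref{W}), and Part b2 applies. If they are not, take $\zeta=1$ on the support of $\sigma$ and $\chi\in C_c^\infty(B)$ with integral one. The Fourier transform of $\chi\zeta p$ at $(-N_nc_n,N_n)$ is $\frac\varepsilon2N_n^{-\alpha}+O(N_n^{-\infty})$, so W($\infty$) fails by Proposition \ref{local}. For $c_n=n$, every smooth function nevertheless has an expectation that is smooth in $\theta$, and $p$ is jointly in $\C^t$ for all $t<\alpha$.
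\end{remark}

Our second theorem removes Assumption D(ii) for infinitely differentiable paths on the unit interval. As in Nickl and P\"otscher (2010), $\mathsf B_\tau$ denotes the continuous functions in the Besov space $B^\tau_{2\infty}([0,1])$. Smooth paths must slow down near the endpoints, and this is accounted for by using polynomials in place of plane waves. Let $P_n$ be the Legendre polynomial with $P_n(1)=1$, and put
\[
m_n(\theta)=\int_0^1P_n(2x-1)\,p(\theta,x)\,dx.
\]
The next condition says that $m_n$ oscillates with frequency at most of order $n$.

\bigskip

\textbf{Condition M:} There are $\chi\in C_c^\infty(B)$, equal to $1$ near $\theta_0$, and $1\leq L<\infty$ such that $\widehat{\chi m_n}(\omega)=O(|\omega|^{-\infty})$, uniformly over $n\geq1$ and $|\omega|\geq Ln$.

\begin{theorem}\label{interval}
Let $d=1$. Suppose Assumption D(i) holds and $\{p(\theta):\theta\in B\}$ is bounded in $\mathsf B_\tau$ for some $\tau>1+b/2$. Then the model is $\infty$-simulable at $\theta_0$ if and only if Condition M holds. In that case one may use a mixture of the quantile mechanism of a jointly smooth family and of paths
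\[
\theta\mapsto\tfrac12+R\cos(T+c\cdot\theta)
\]
with bounded random $R$, $T$ and $c$.
\end{theorem}

For $b=1$ the requirement is $\tau>3/2$, which is also the range in which Nickl and P\"otscher (2010) use Assumption R(ii) in their main theorem.

\section{Elementary Mechanisms}\label{elem}

From now on $\theta_0=0$. Suppose $p=\sum_n\lambda_np_n$ on $B\times[0,1]^d$, where the weights $\lambda_n\geq0$ are constants and the families $p_n$ have mechanisms whose paths lie in one bounded subset of $\C^s(B)$. Then $p$ is $s$-simulable, since the index $n$ can be made part of the seed. The two lemmas of this section supply the components. The first is the classical construction of Rosenblatt (1952).

\begin{lemma}\label{regular}
A family of densities that belongs to $\C^s(B\times[0,1]^d)$ and is bounded away from zero has a mechanism with paths bounded in $\C^s(B)$.
\end{lemma}

\begin{proof}
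Let $F_j(\theta,x_1,\dots,x_j)$ be the conditional distribution function of the $j$-th coordinate given the preceding ones. It belongs to $\C^s$, and $\partial_{x_j}F_j$ is bounded away from zero. Take $V$ uniform on $(0,1)^d$, solve $F_j(\theta,\rho_1,\dots,\rho_j)=V_j$ successively, and apply Proposition \ref{holder}d.
\end{proof}

\bigskip

Fix $0<\eta<1/6$ and put $I=[3\eta,1-3\eta]$. Fix also a smooth probability density $q$ on $\R^d$ that is supported in $[\eta,1-\eta]^d$ and equals $1$ on $[2\eta,1-2\eta]^d$. The next lemma lets a moving copy of $q$ carry a wave.

\begin{lemma}\label{wave}
Let $N\geq1$ and $1\leq j\leq d$, and let $c\in\R^b$ satisfy $|c\cdot\theta|\leq\eta$ on $B$. Let $w:\R^{b+d}\to\R$ vanish for $x\notin I^d$. Suppose that
\begin{equation}
\tilde w(u,y)=N\,w\big(N^{-1/s}u,\ N^{-1}y+N^{-1/s}(c\cdot u)e_j\big)\label{frame}
\end{equation}
belongs to $\C^s(\R^{b+d})$ and that $|\partial_{x_j}w|\leq1/2$. Then
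\begin{equation}
q(x-(c\cdot\theta)e_j)+\partial_{x_j}w(\theta,x),\qquad\theta\in B,\label{carried}
\end{equation}
is a family of densities on $[0,1]^d$. It has a mechanism whose paths obey bounds in $\C^s(B)$ that depend only on $s$, the dimensions, and bounds for $|c|$ and for $\tilde w$ in $\C^s$. In particular, they do not depend on $N$.
\end{lemma}

\begin{proof}
The map $T_\theta(x)=x+w(\theta,x)e_j$ is a $C^1$-diffeomorphism of $\R^d$ with Jacobian $1+\partial_{x_j}w$. It is the identity outside $I^d$, and hence maps $I^d$ onto itself. Let $Y$ take values in $[\eta,1-\eta]^d$ and have density $q$. Set
\[
\rho(Y,\theta)=T_\theta^{-1}(Y+(c\cdot\theta)e_j)\in[0,1]^d.
\]
This has density $q(T_\theta(x)-(c\cdot\theta)e_j)(1+\partial_{x_j}w)$. Outside $I^d$ this is (\ref{carried}) because $w=0$. On $I^d$ both expressions equal $1+\partial_{x_j}w$.

Write $\rho(Y,\theta)=Y+\big(c\cdot\theta+N^{-1}h(N^{1/s}\theta)\big)e_j$. The defining equation becomes
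\[
h(u)+\tilde w(u,NY+h(u)e_j)=0.
\]
Since $|\partial_{y_j}\tilde w|\leq1/2$, Proposition \ref{holder}d bounds $h$ in $\C^s(\R^b)$, uniformly in $Y$ and $N$. Finally, $\|N^{-1}h(N^{1/s}\cdot)\|_{\C^t}\leq\|h\|_{\C^t}$ for every finite $t\leq s$.
\end{proof}

\section{Proofs}

\subsection{Proof of Part a of Theorem \ref{main}}\label{necess}

Choose $\chi\in C_c^\infty(B)$ with $0\leq\chi\leq1$ and $\chi=1$ near $0$, and replace $\theta$ by $\chi(\theta)\theta$ in both $\rho$ and $p$. This changes nothing near $0$. The random path $\gamma=\rho(V,\cdot)$ now lies in a fixed bounded subset of $\C^s(\R^b)$. Extend $p$ by zero for $x\notin[0,1]^d$, so that it is bounded on $\R^{b+d}$. Let $A\geq1$ bound the operator norm of the derivative $D\gamma$, and put $\epsilon=1/(8A)$.

Let $K$ be the convolution kernel of $S^x_\epsilon$. Then $S^x_{\epsilon N}p(\theta,x)=N^dE\,K(N(x-\gamma(\theta)))$, and therefore
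\[
\partial_{\theta_l}S^x_{\epsilon N}p=-\sum_j\partial_{x_j}J_{N,l,j},\qquad
J_{N,l,j}(\theta,x)=N^dE\big[\partial_l\gamma_j(\theta)K(N(x-\gamma(\theta)))\big].
\]
Define Schwartz functions $K_l$ on $\R^b$ by $\hat K_l(\omega)=-i\omega_l\psi(\omega)/|\omega|^2$, so that $\sum_li\omega_l\hat K_l=\psi$. For $N\geq2$ it follows that
\begin{equation}
\Delta_N^\theta S^x_{\epsilon N}p=\sum_j\partial_{x_j}G_{N,j},\qquad
G_{N,j}(\theta,x)=-\frac1N\sum_l\int K_l(u)J_{N,l,j}(\theta-u/N,x)\,du.\label{div}
\end{equation}

Fix a finite non-integer $t\in(1,s]$. We claim that for every path, with $y=N(x-\gamma(\theta))$,
\begin{equation}
\left|\int K_l(u)\,\partial_l\gamma_j(\theta-u/N)\,K\big(N(x-\gamma(\theta-u/N))\big)\,du\right|\leq\frac{CN^{1-t}}{(1+|y|)^{d+1}}.\label{path}
\end{equation}
Let $m=\lfloor t\rfloor$ and $D=D\gamma(\theta)$. Taylor's formula gives
\begin{align*}
N(x-\gamma(\theta-u/N))&=y+Du+N^{-1}Q(u)+O(N^{1-t}|u|^t),\\
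\partial_l\gamma_j(\theta-u/N)&=Q_0(u)+O(N^{1-t}|u|^{t-1}),
\end{align*}
where $Q$ and $Q_0$ are polynomials of degree at most $m$ with uniformly bounded coefficients. Drop the two remainders, and expand $K(y+Du+N^{-1}Q(u))$ around $y+Du$ to order $m-1$.

Since $N^{-m}\leq N^{1-t}$, each of the three errors is at most $CN^{1-t}(1+|u|)^C$ times the size of $K$, or of one of its derivatives, at a point $y'$ with $|y'-y|\leq C(1+|u|)^t$. We have $(1+|y'|)^{-1}\leq(1+|y'-y|)(1+|y|)^{-1}$, and $K$ and $K_l$ are Schwartz functions. Hence the errors contribute no more than the right-hand side of (\ref{path}).

What remains is the integral of $K_l(u)$ against a finite sum of polynomials in $u$ multiplied by derivatives of $K$ evaluated at $y+Du$. As a function of $u$, this sum has spectrum in $|\omega|\leq2\epsilon A=1/4$. The integral is zero, because $\hat K_l$ vanishes for $|\omega|\leq1/2$. This proves (\ref{path}).

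Since $\gamma(\theta)$ has a bounded density, $N^dE(1+|y|)^{-d-1}\leq C$. Thus $\|G_{N,j}\|_\infty\leq CN^{-t}$. The spectrum of $G_{N,j}$ lies in the ball of radius $4N$, so Proposition \ref{holder}c shows that $G_j=\sum_{N\geq2}G_{N,j}$ belongs to $\C^s$. [For $s=\infty$, note that $G_j$ does not depend on $t$.] Put $G_0=\Delta_1^\theta S_\epsilon^xp\in\C^\infty$. By (\ref{div}), the bounded function $H=p-G_0-\sum_j\partial_{x_j}G_j$ satisfies
\[
H=\sum_{N\geq1}\Delta_N^\theta(p-S^x_{\epsilon N}p)
\]
as a tempered distribution. The $N$-th term has spectrum in $\{|\omega|\leq2N,\ |\xi|\geq\epsilon N\}\subseteq\Gamma_{16A}$. This establishes W($s$).

\subsection{Proof of Part b of Theorem \ref{main}}

By Part a, only sufficiency remains. Assume (\ref{W}) with $L\geq1$. Choose $\chi\in C_c^\infty(B)$ equal to $1$ on a smaller ball $B_1$ around $0$, and put
\[
f=\chi\zeta p,\qquad f_N=S^\theta_{4LN}\Delta_N^xf\quad(N\geq2).
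\]
Assumption H($a$) holds in both cases of Part b. Hence Proposition \ref{holder}b gives
\begin{equation}
\|f_N\|_\infty\leq CN^{-a}.\label{fN}
\end{equation}

\textbf{Step 1:} Separating the slow waves.

We show that there are $g_0,\dots,g_d\in\C^s(\R^{b+d})$ with
\begin{equation}
f=g_0+\sum_j\partial_{x_j}g_j+\sum_{N\geq2}f_N.\label{step1}
\end{equation}
Let $\Pi=\sum_{N\geq2}S^\theta_{4LN}\Delta_N^x$. By (\ref{W}) and the product rule, $f=G_0'+\sum_j\partial_{x_j}G_j'+\chi\zeta H$ with $G_j'\in\C^s$. By Parts b and c of Proposition \ref{holder}, $\Pi$ maps $\C^s$ into itself, and it commutes with derivatives.

It therefore suffices to show that $(1-\Pi)(\chi\zeta H)\in\C^\infty$. The symbol of $1-\Pi$ is bounded and vanishes on $\Gamma_{2L}\cap\{|\xi|\geq2\}$. The Fourier transform of $\chi\zeta H$ is bounded, and it decreases rapidly outside $\Gamma_{2L}$ by Proposition \ref{local}. Their product thus decreases rapidly everywhere, as required. Both sides of (\ref{step1}) are continuous, so the identity holds at every point.

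\bigskip

\textbf{Step 2:} Sorting the waves by velocity.

Choose even nonnegative functions $\psi_j\in C_c^\infty(\{\xi:\xi_j\neq0\})$ with $\sum_j\psi_j=1$ on $1/2\leq|\xi|\leq2$. Choose a nonnegative $\vartheta\in C_c^\infty(\R^b)$ with $\sum_{\nu\in\mathbb Z^b}\vartheta(\cdot-\nu)=1$. With $M=N^{1-1/s}$, define real-valued functions $U_{N,j,\nu}$ by
\begin{equation}
\hat U_{N,j,\nu}(\omega,\xi)=\frac{\psi_j(\xi/N)}{i\xi_j}\,\vartheta\left(-\frac{M\omega}{\xi_j}-\nu\right)\hat f_N(\omega,\xi).\label{U}
\end{equation}
Put $U_{N,j}=\sum_\nu U_{N,j,\nu}$. Then $f_N=\sum_j\partial_{x_j}U_{N,j}$.

On the support of (\ref{U}) we have $|\omega|\leq8LN$ and $|\xi_j|\geq N/C$. Hence $U_{N,j,\nu}$ vanishes unless $|\nu|\leq CM$. For each $N$ there are thus $O(M^b)$ nonzero terms, and their velocities $c=\nu/M$ are uniformly bounded.

In the variables
\[
\omega'=N^{-1/s}(\omega+\xi_jc),\qquad\xi'=\xi/N,
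\]
the multiplier in (\ref{U}) is $N^{-1}$ times $\psi_j(\xi')\vartheta(-\omega'/\xi_j')/(i\xi_j')$, which is a fixed element of $C_c^\infty$. The $L^1$-norm of the kernel of a multiplier is invariant under invertible linear changes of variables. Consequently
\begin{equation}
\|U_{N,j,\nu}\|_\infty\leq CN^{-1}\|f_N\|_\infty.\label{Usup}
\end{equation}
Moreover, $(\omega',\xi')$ are the variables dual to $(u,y)$ in (\ref{frame}). After that substitution, $U_{N,j,\nu}$ therefore has spectrum in a fixed ball.

Suppose first that $a>s-1$. By (\ref{fN}), $\|U_{N,j}\|_\infty\leq CN^{-1-a}$, so that $\sum_NU_{N,j}\in\C^s$. We add this sum to $g_j$ and regard all $U_{N,j,\nu}$ as zero from now on.

In the remaining cases we show that
\begin{equation}
\sum_N\Sigma_N<\infty,\qquad\text{where }\ \Sigma_N=\sum_{j,\nu}N\|U_{N,j,\nu}\|_\infty.\label{budget}
\end{equation}
If $a>b(1-1/s)$, this follows from (\ref{fN}) and (\ref{Usup}), which give $\Sigma_N\leq CM^bN^{-a}$. Otherwise F($a$) holds with $a>b/2$. Bounding supremum norms by $L^1$-norms of Fourier transforms and summing over $\nu$ gives $\Sigma_N\leq C\|\hat f_N\|_{L^1}$. The Cauchy-Schwarz inequality and Plancherel's theorem in $\omega$ then yield
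\[
\Sigma_N\leq CN^{b/2}\int_{N/2\leq|\xi|\leq2N}\sup_{\theta\in B}|\widehat{\zeta p(\theta)}(\xi)|\,d\xi,
\]
which is summable. [In the Besov case of Remark 1(ii), H($a$) holds for small $a$ by embedding, and $\|\hat f_N\|_{L^1}\leq CN^{(b+d)/2}\|f_N\|_{L^2}\leq CN^{(b+d)/2-\tau}$.]

\bigskip

\textbf{Step 3:} Forming the mixture.

Choose $\zeta_1\in C_c^\infty((0,1)^d)$ equal to $1$ on a neighborhood of the support of $\zeta$. Choose $\eta$ in Section \ref{elem} so that $\zeta_1$ is supported in $I^d$, and shrink $B_1$ so that $|c\cdot\theta|\leq\eta$ on $B_1$ for all velocities from Step 2.

The function $U_{N,j}$ is the convolution in $x$ of $S^\theta_{4LN}f$ with $N^{d-1}K'(N\cdot)$, for a fixed Schwartz function $K'$. The supports of $\partial_{x_j}\zeta_1$ and $\zeta$ are at positive distance. Hence $(\partial_{x_j}\zeta_1)U_{N,j}$ and all its derivatives are $O(N^{-\infty})$. We insert (\ref{step1}) into $p=(1-\zeta)p+\zeta_1f$ and obtain, on $B_1\times[0,1]^d$,
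\begin{equation}
p=r+\sum_j\partial_{x_j}(\zeta_1g_j)+\sum_{N,j,\nu}\partial_{x_j}(\zeta_1U_{N,j,\nu}),\qquad r\in\C^s.\label{step3}
\end{equation}

Let $\delta>0$. By (\ref{budget}), after moving finitely many terms into $r$ we may assume $\sum_N\Sigma_N\leq\delta$. Since $s>1$, after moving the contribution of a mollified version of $g_j$ into $r$ we may also assume $|\partial_{x_j}(\zeta_1g_j)|\leq\delta$.

To each remaining nonzero $U=U_{N,j,\nu}$ assign
\[
\lambda=C_*N\|U\|_\infty,\qquad w=\zeta_1U/\lambda,\qquad c=\nu/M.
\]
By Step 2 and Proposition \ref{holder}a, the corresponding functions $\tilde w$ form a bounded set in $\C^\infty$. They satisfy $|\partial_{y_j}\tilde w|\leq1/2$, equivalently $|\partial_{x_j}w|\leq1/2$, if $C_*$ is a large constant, which does not depend on $\delta$. To each of $g_1,\dots,g_d$ assign $\lambda=2\delta$, $w=\zeta_1g_j/\lambda$, $c=0$ and $N=1$.

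Enumerate all these terms by $n$, and let $p_n$ be the associated families (\ref{carried}). By Lemma \ref{wave} their paths lie in one bounded subset of $\C^s(B_1)$. The total weight $\bar\lambda=\sum_n\lambda_n$ is at most $(C_*+2d)\delta$. Equation (\ref{step3}) now reads
\[
p=p_*+\sum_n\lambda_np_n,\qquad p_*=r-\sum_n\lambda_n\,q(x-(c_n\cdot\theta)e_{j_n}).
\]
The second formula shows that $p_*\in\C^s$, because the $c_n$ are bounded. The first shows that $\int p_*\,dx=1-\bar\lambda$ for every $\theta\in B_1$, and that
\[
p_*\geq\inf p-\bar\lambda\,(\|q\|_\infty+1/2).
\]
The right-hand side is positive for small $\delta$. Lemma \ref{regular} then applies to $p_*/(1-\bar\lambda)$, and mixing completes the proof.

\subsection{Proof of Part c of Theorem \ref{main}}

If $s=\infty$, replace it by a finite non-integer larger than $\max\{2,1+b/2\}$. This leaves $a^*$ unchanged and strengthens the assertion of non-simulability. With $t=\min\{s,2\}$ we have $a^*=\min\{s-1,b(1-1/t)\}$. Choose $\alpha$ and $\mu$ such that
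\begin{equation}
a<\alpha<a^*,\qquad2\alpha/b<\mu<2(1-1/t).\label{choice}
\end{equation}
In particular $\mu<1$. Put
\[
N_n=2\pi2^n,\qquad\Lambda_n=N_n^\mu,\qquad\ell_n=N_n^{\mu-1},\qquad\Phi(u)=-\sum_{l=1}^b\cos u_l.
\]
Take $\sigma\in C_c^\infty((0,1)^d)$ with integral one, and define
\begin{equation}
p(\theta,x)=1+\varepsilon\sum_{n\geq1}N_n^{-\alpha-1}\,\partial_{x_1}\Big[\sigma(x)\sin\big(N_nx_1-\Lambda_n\Phi(\theta/\ell_n)\big)\Big].\label{example}
\end{equation}
The $n$-th wave has bounded speed and acceleration of order $1/\ell_n$.

\bigskip

\textbf{Step 1:} The assumptions hold.

The $n$-th term is $O(N_n^{-\alpha})$ and has integral zero in $x$. For small $\varepsilon>0$, (\ref{example}) is therefore a continuous family of densities with values in $[1/2,3/2]$. Assumption D holds, for all orders, with any $\zeta$ equal to $1$ on the support of $\sigma$. The Fourier transform in $x$ of the $n$-th term is bounded by
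\[
N_n^{-\alpha-1}|\xi|\,\big(|\hat\sigma(\xi-N_ne_1)|+|\hat\sigma(\xi+N_ne_1)|\big).
\]
Its integral against $(1+|\xi|)^a$ is $O(N_n^{a-\alpha})$. This gives F($a$), and hence H($a$).

To verify W($\infty$), note that shifting the contour of integration by $\pm i$ bounds the $m$-th Fourier coefficient of $u\mapsto e^{\pm i\Lambda\cos u}$ by $e^{\Lambda\sinh1-|m|}$. This is at most $e^{-|m|/2}$ for $|m|>3\Lambda$. In the $n$-th term of (\ref{example}), write the sine in terms of exponentials. Replace each factor $e^{\pm i\Lambda_n\cos(\theta_l/\ell_n)}$ by its Fourier sum over $|m|\leq3\Lambda_n$, and replace $\sigma$ by $S^x_{N_n/4}\sigma$.

The resulting change and all its derivatives are $O(N_n^{-\infty})$, so the changes sum to an element of $\C^\infty$. The modified term is $O(N_n^{-\alpha})$, and its spectrum lies in
\[
\{|\omega|\leq3\sqrt b\,N_n,\ |\xi|\geq N_n/2\}\subseteq\Gamma_{6\sqrt b}.
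\]
The modified terms thus sum to an admissible $H$.

\bigskip

\textbf{Step 2:} No mechanism exists.

Suppose a mechanism with paths bounded in $\C^s$ exists on some ball, and let $\gamma$ be the first coordinate of $\rho(V,\cdot)$. Integrate (\ref{example}) against $e^{iN_nx_1}$. The constant contributes zero. In the other terms we integrate by parts once and use the rapid decrease of $\hat\sigma$, together with $|N_n\pm N_{n'}|\geq\max\{N_n,N_{n'}\}/2$ for $n'\neq n$. This gives, uniformly in $\theta$,
\begin{equation}
E\,e^{iN_n\gamma(\theta)}=\frac\varepsilon2N_n^{-\alpha}e^{i\Lambda_n\Phi(\theta/\ell_n)}+O(N_n^{-\infty}).\label{cf}
\end{equation}
For large $n$, the ball contains the ball of radius $\ell_n$ around some $\theta_n\in2\pi\ell_n\mathbb Z^b$. Take $\chi\in C_c^\infty(\{|u|<1/2\})$ with integral one, and put
\[
Z_n=\int\chi(u)\exp\big(iN_n\gamma(\theta_n+\ell_nu)-i\Lambda_n\Phi(u)\big)\,du.
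\]
By (\ref{cf}) and the periodicity of $\Phi$, we have $EZ_n=\frac\varepsilon2N_n^{-\alpha}+O(N_n^{-\infty})$. On the other hand, Lemma \ref{osc} gives, for every $\delta>0$ and uniformly in the seed,
\[
|Z_n|\leq CN_n^\delta\big(N_n^{-\mu b/2}+N_n^{1-s}\big).
\]
By (\ref{choice}) this is $o(N_n^{-\alpha})$ for small $\delta$, which is a contradiction.

\subsection{Proof of Theorem \ref{interval}}

After an affine change of variable the sample space is $[-1,1]$. If the model is $\infty$-simulable, extend the paths to $\R^b$ as in Section \ref{necess}. Near $0$ we have $m_n(\theta)=EP_n(\gamma(\theta))$. Taking expectations in Lemma \ref{poly}, with a cutoff supported in this neighborhood, gives Condition M.

Conversely, assume Condition M. For each $\theta\in B$ we have $p(\theta)=\sum_{n\geq0}(n+\frac12)m_n(\theta)P_n$ in $L^2$. By Jackson's theorem (DeVore and Lorentz (1993), Chapter 7), the $L^2$-distance from $p(\theta)$ to the polynomials of degree at most $N$ is $O(N^{-\tau})$, uniformly in $\theta$. That is,
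\[
\sum_{n>N}(n+\tfrac12)\,m_n(\theta)^2\leq CN^{-2\tau}.
\]
Expand $(n+\frac12)\chi m_n=\sum_\omega a_{n\omega}e^{i\omega\cdot\theta}$ on a cube containing $B$, where $\omega$ runs through the corresponding lattice. Parseval's identity gives $\sum_{N<n\leq2N}\sum_\omega|a_{n\omega}|^2\leq CN^{1-2\tau}$. Only $O(N^{b+1})$ of these pairs satisfy $|\omega|<Ln$, so
\[
\sum_{N<n\leq2N}\ \sum_{|\omega|<Ln}|a_{n\omega}|\leq CN^{1+b/2-\tau}.
\]
This is summable over $N$.

The terms $a_{n\omega}e^{i\omega\cdot\theta}P_n(x)$ with $|\omega|\geq Ln$ sum to an element of $\C^\infty$. This follows from Condition M, from $m_0=1$, and from Markov's inequality $|P_n^{(m)}|\leq n^{2m}$ on $[-1,1]$. Given $\delta>0$, we can therefore write, for $\theta$ near $0$,
\begin{equation}
p(\theta,x)=r(\theta,x)+\sum_{n>N_0,\ |\omega|<Ln}\re(a_{n\omega}e^{i\omega\cdot\theta})P_n(x),\label{leg}
\end{equation}
where $r\in\C^\infty$ and the coefficients in the sum satisfy $\sum|a_{n\omega}|\leq\delta$.

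Each term of this sum is produced by a rotation. Let $\pi_0$ be the law of the first component $Z$ of a uniform point on the unit sphere in $\mathbb C\times\R$. Then $\re Z$ is uniform on $[-1,1]$. Laplace's integral for the Legendre polynomials (Szeg\H{o} (1975), Section 4.8) gives
\[
E[Z^n\mid\re Z=x]=\frac1\pi\int_0^\pi\big(x+i\sqrt{1-x^2}\cos u\big)^n\,du=P_n(x).
\]
Let $n\geq1$, and let $z_0$ be a complex number of modulus one. Draw $V$ with density $1+\re(z_0z^n)$ relative to $\pi_0$. As $\pi_0$ is rotation invariant, $e^{-i\omega\cdot\theta/n}V$ has density $1+\re(z_0e^{i\omega\cdot\theta}z^n)$ relative to $\pi_0$. Hence $\rho(V,\theta)=\re(e^{-i\omega\cdot\theta/n}V)$ has Lebesgue density
\[
\tfrac12\big(1+\re(z_0e^{i\omega\cdot\theta})P_n(x)\big).
\]
These paths have the form stated in the theorem, and they are bounded in $\C^\infty$ uniformly over $|\omega|<Ln$.

For every nonzero term of (\ref{leg}), use this mechanism with $z_0=a_{n\omega}/|a_{n\omega}|$ and weight $2|a_{n\omega}|$. What remains of $p$ is $r-\sum|a_{n\omega}|$. This function is smooth, has mass independent of $\theta$, and is at least $\inf p-2\delta$. For small $\delta$, Lemma \ref{regular} completes the proof.

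\section{Two Estimates for Oscillatory Integrals}

The first estimate is a stationary phase bound in which part of the phase has only finite smoothness. Recall that $\Phi(u)=-\sum_l\cos u_l$.

\begin{lemma}\label{osc}
Let $s<\infty$, $t=\min\{s,2\}$, $0<\mu<2(1-1/t)$, and $\chi\in C_c^\infty(\{|u|<1/2\})$. For real $N\geq1$ put $\Lambda=N^\mu$ and $\ell=N^{\mu-1}$. For every $A<\infty$ and $\delta>0$ there is a constant $C$ such that
\[
\left|\int\chi(u)\,e^{iN\gamma(\ell u)-i\Lambda\Phi(u)}\,du\right|\leq CN^\delta\big(\Lambda^{-b/2}+N^{1-s}\big)
\]
for all $N$ and all real functions $\gamma$ on $\{|\theta|<\ell\}$ with $\|\gamma\|_{\C^s}\leq A$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. On the unit ball put $g(u)=\gamma(\ell u)/\ell$ and $\Psi=g-\Phi$, so that the phase is $\Lambda\Psi$. If $r\geq\Lambda^{-1/2}$ and $|u-u'|\leq r$, then
\begin{equation}
|\nabla g(u)-\nabla g(u')|\leq C(\ell r)^{t-1}\leq CN^{\mu t/2-(t-1)}\,r=o(1)\,r.\label{flat}
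\end{equation}
The Hessian of $\Phi$ is at least one half of the identity on the unit ball. Hence
\[
|\nabla\Psi(u)-\nabla\Psi(u')|\geq|u-u'|/4\qquad\text{whenever }|u-u'|\geq\Lambda^{-1/2}.
\]
Let $u^*$ minimize $|\nabla\Psi|$ over the support of $\chi$. On this support it follows that
\begin{equation}
|\nabla\Psi(u)|\geq|u-u^*|/8\qquad\text{whenever }|u-u^*|\geq\Lambda^{-1/2}.\label{grad}
\end{equation}

Fix $0<\epsilon<\mu/2$ and put $r_0=N^\epsilon\Lambda^{-1/2}$. Decompose $\chi$ into $\chi(u)\varphi(|u-u^*|/r_0)$ and the pieces $\chi_r(u)=\chi(u)\psi((u-u^*)/r)$, where $r=2r_0,4r_0,\dots$ and $r\leq2$. The first piece contributes $O(r_0^b)$ to the integral, and there are $O(\log N)$ others.

Consider $\chi_r$, and put $h=r_0^2/r\leq r_0$. Let $g_h$ be the convolution of $g$ with a kernel of bandwidth $h$. We take the underlying kernel smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. On the support of $\chi$, Taylor's formula gives
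\[
\Lambda|g-g_h|\leq CN(\ell h)^s=CN^{1-s+2\epsilon s}r^{-s}.
\]
Replacing $\Psi$ by $\Psi_h=g_h-\Phi$ therefore changes the contribution of $\chi_r$ by at most
\begin{equation}
CN^{1-s+2\epsilon s}r^{b-s}.\label{rough}
\end{equation}

By (\ref{flat}), we have $|\nabla g_h-\nabla g|=o(1)r$ and $|\partial^\kappa g_h|\leq C_\kappa rh^{1-|\kappa|}$ for multi-indices with $|\kappa|\geq2$. The latter bound also holds for $\Phi$, since $h\leq\min\{r,1\}$. By (\ref{grad}), $|\nabla\Psi_h|\geq r/32$ on the support of $\chi_r$. There the vector field $X=\nabla\Psi_h/|\nabla\Psi_h|^2$ satisfies $|\partial^\kappa X|\leq C_\kappa r^{-1}h^{-|\kappa|}$ for all $\kappa$, and $|\partial^\kappa\chi_r|\leq C_\kappa h^{-|\kappa|}$. Integrating by parts $m$ times by means of $e^{i\Lambda\Psi_h}=(i\Lambda)^{-1}X\cdot\nabla e^{i\Lambda\Psi_h}$ gives
\[
\left|\int\chi_re^{i\Lambda\Psi_h}\right|\leq C_m(\Lambda rh)^{-m}=C_mN^{-2\epsilon m},
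\]
which is negligible for large $m$.

It remains to sum (\ref{rough}). For $\Lambda^{-1/2}\leq r\leq2$ we have $r^{b-s}\leq C(1+\Lambda^{(s-b)/2})$. Also $N^{1-s}\Lambda^{s/2}\leq1$, because $\mu<2(1-1/s)$. The whole integral is thus at most
\[
CN^{\epsilon b}\Lambda^{-b/2}+CN^{2\epsilon s}(\log N)\big(N^{1-s}+\Lambda^{-b/2}\big).
\]
Taking $\epsilon$ small proves the lemma.
\end{proof}

\begin{lemma}\label{poly}
Let $\mathcal G$ be a set of functions $\gamma:\R^b\to[-1,1]$ that is bounded in $\C^\infty$, and let $\chi\in C_c^\infty(\R^b)$. There is an $L\geq1$ such that
\[
\int\chi(\theta)P_n(\gamma(\theta))e^{-i\omega\cdot\theta}\,d\theta=O(|\omega|^{-\infty}),
\]
uniformly over $\gamma\in\mathcal G$, $n\geq1$ and $|\omega|\geq Ln$.
\end{lemma}

\begin{proof}
After a rotation, $\omega=|\omega|e_1$. Below, $C_1,\dots,C_4$ depend only on the bound for the second derivatives in $\mathcal G$. The functions $1\pm\gamma$ are nonnegative on $\R^b$, so a second-order Taylor expansion gives
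\begin{equation}
(\partial_1\gamma)^2\leq C_1(1\pm\gamma).\label{glaeser}
\end{equation}
Fix $m\geq2$. For a smooth function $F$ and $y\geq0$ put $F_y=\sum_{l=0}^m(-iy)^l\partial_1^lF/l!$. Then
\begin{equation}
(\partial_y+i\partial_1)F_y=i(-iy)^m\partial_1^{m+1}F/m!.\label{dbar}
\end{equation}
Choose $y_m\in(0,1]$ such that $|\gamma_y-\gamma+iy\partial_1\gamma|\leq C_2y^2$ for $y\leq y_m$ and $\gamma\in\mathcal G$. For these $y$, (\ref{glaeser}) implies
\[
|1\pm\gamma_y|\leq\sqrt{(1\pm\gamma)^2+C_1y^2(1\pm\gamma)}+C_2y^2\leq1\pm\gamma+C_3y^2.
\]
Hence $|1+\gamma_y|+|1-\gamma_y|\leq2\cosh(C_4y)$.

Bernstein's inequality for ellipses (DeVore and Lorentz (1993), Chapter 4) states that a polynomial $f$ of degree at most $n$ satisfies $|f(z)|\leq e^{nu}\sup_{[-1,1]}|f|$ whenever $u\geq0$ and $|1+z|+|1-z|\leq2\cosh u$. Together with Markov's inequality, it gives
\[
|P_n(\gamma_y)|+|P_n'(\gamma_y)|\leq2n^2e^{C_4ny}.
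\]
Put $L=\max\{1,2C_4\}$, which does not depend on $m$, and define
\[
J(y)=\int\chi_yP_n(\gamma_y)\,e^{-i|\omega|\theta_1-|\omega|y}\,d\theta.
\]
The operator $\partial_y+i\partial_1$ annihilates the exponential, and $\theta_1$-derivatives integrate to zero. For $|\omega|\geq Ln$ and $y\leq y_m$, (\ref{dbar}) therefore gives
\[
|J'(y)|\leq Cn^2y^me^{-|\omega|y/2},\qquad|J(y_m)|\leq Cn^2e^{-|\omega|y_m/2}.
\]
Since $n\leq|\omega|$, we conclude that $|J(0)|\leq C|\omega|^{1-m}$. As $m$ is arbitrary, this is the assertion.
\end{proof}

\appendix

\section{Appendix: H\"older Spaces and Spectra}

The following facts are standard. We include the short arguments.

\begin{proposition}\label{holder}
Let $0<t<\infty$.

a. If $f$ is bounded with spectrum in the ball of radius $R\geq1$ around $0$, then $\|f\|_{\C^t}\leq CR^t\|f\|_\infty$.

b. If $f\in\C^t$, then $\|\Delta_Nf\|_\infty\leq CN^{-t}\|f\|_{\C^t}$.

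c. Suppose $t$ is not an integer, $f_N$ has spectrum in the ball of radius $CN$ around $0$, and $\|f_N\|_\infty\leq CN^{-t}$. Then $\sum_Nf_N\in\C^t$.

d. Let $t>1$, let $U$ be open and convex, and let $J$ be a bounded open interval. Suppose $F\in\C^t(U\times J)$ satisfies $\partial_yF\geq c>0$, and $h:U\to J$ is such that $F(u,h(u))$ is constant. Then $\|h\|_{\C^t}$ is bounded in terms of $t$, $c$, $J$, the dimension, and $\|F\|_{\C^t}$.
\end{proposition}

\begin{proof}
For Part a, write $f$ as its convolution with a Schwartz kernel of bandwidth $1/R$ and differentiate the kernel. Part b follows from Taylor's formula, since all moments of the kernel of $\Delta_N$ vanish for $N\geq2$.

For Part c let $m=\lfloor t\rfloor$. By Part a, the series of derivatives of order at most $m$ converge uniformly. Increments of the $m$-th derivatives over a distance $r\leq1$ are bounded by $C\sum_NN^{m-t}\min\{1,Nr\}\leq Cr^{t-m}$.

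For Part d, the implicit function theorem gives $\nabla h(u)=-(\nabla_uF/\partial_yF)(u,h(u))$, so $h$ is Lipschitz. The quotient belongs to $\C^{t-1}$. By the chain rule, a bound for $h$ in $\C^r$ with $r\geq1$ thus yields a bound in $\C^{\min\{r+1,t\}}$. Iteration gives the claim.
\end{proof}

\begin{proposition}\label{local}
Let $L>0$, let $H$ be bounded with spectrum in $\Gamma_L$, and let $\chi\in C_c^\infty(\R^{b+d})$. Then $\widehat{\chi H}(z)=O(|z|^{-\infty})$ for $z=(\omega,\xi)\notin\Gamma_{2L}$.
\end{proposition}

\begin{proof}
The distance from such a $z$ to $\Gamma_L$ is at least $c|z|$, where $c>0$ depends only on $L$. Let $\chi'$ have Fourier transform $\varphi(4|\cdot|/(c|z|))\hat\chi$. The spectrum of the integrable function $\chi'H$ lies within distance $c|z|/2$ of $\Gamma_L$, so its Fourier transform vanishes at $z$. Hence $|\widehat{\chi H}(z)|\leq\|H\|_\infty\|\chi-\chi'\|_{L^1}=O(|z|^{-\infty})$.
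\end{proof}

\section*{References}

Ambrosio, L., N. Gigli \& G. Savar\'e (2005): \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures.} Birkh\"auser.

Barron, A.~R. (1993): Universal approximation bounds for superpositions of a sigmoidal function. \textit{IEEE Transactions on Information Theory} 39, 930-945.

Blumenthal, R.~M. \& H.~H. Corson (1970): On continuous collections of measures. \textit{Annales de l'Institut Fourier} 20, 193-199.

DeVore, R.~A. \& G.~G. Lorentz (1993): \textit{Constructive Approximation.} Springer-Verlag.

Fornasier, M., J. Klemenc \& A. Scagliotti (2026): A Lions lift framework for gradient and Newtonian evolutions in Wasserstein spaces. arXiv:2611.24761.

Forr\'e, P. (2026): Sample-smooth spaces: A convenient category for differentiable probabilistic programming. arXiv:2609.26270.

Gach, F. \& B.~M. P\"otscher (2011): Non-parametric maximum likelihood density estimation and simulation-based minimum distance estimators. \textit{Mathematical Methods of Statistics} 20, 288-326. arXiv:1012.3851.

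H\"ormander, L. (1983): \textit{The Analysis of Linear Partial Differential Operators I.} Springer-Verlag.

Jost, J., M. Kell \& C.~S. Rodrigues (2015): Representation of Markov chains by random maps: Existence and regularity conditions. \textit{Calculus of Variations and Partial Differential Equations} 54. arXiv:1207.5003.

Jost, J., R. Matveev, J.~W. Portegies \& C.~S. Rodrigues (2019): On the regular representation of measures. \textit{Communications in Analysis and Geometry} 27. arXiv:1610.02986.

Mohamed, S., M. Rosca, M. Figurnov \& A. Mnih (2020): Monte Carlo gradient estimation in machine learning. \textit{Journal of Machine Learning Research} 21. arXiv:1906.10652.

Nickl, R. \& B.~M. P\"otscher (2010): Efficient simulation-based minimum distance estimation and indirect inference. \textit{Mathematical Methods of Statistics} 19, 327-364. arXiv:0908.0433.

Quas, A.~N. (1991): On representations of Markov chains by random smooth maps. \textit{Bulletin of the London Mathematical Society} 23, 487-492.

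Rosenblatt, M. (1952): Remarks on a multivariate transformation. \textit{Annals of Mathematical Statistics} 23, 470-472.

Seeger, A., C.~D. Sogge \& E.~M. Stein (1991): Regularity properties of Fourier integral operators. \textit{Annals of Mathematics} 134, 231-251.

Szeg\H{o}, G. (1975): \textit{Orthogonal Polynomials.} 4th edition, American Mathematical Society.

\end{document}
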